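# A Short Proof of Convergence for Learning in Two-Firm Inventory Competition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two firms sell substitutable goods, and a fixed fraction of the demand that one cannot serve passes to the other. In every period, each firm orders up to the sample quantile of its past total demands at its critical fractile. Zeinalzadeh, Alptekinoğlu and Arslan proved that, for iid demand vectors with a continuous density that is positive on the open quadrant, the inventory levels converge almost surely to the unique equilibrium of an associated single-period game. This paper gives a short, self-contained proof of their theorem. The strong law of large numbers for indicators yields two inequalities for the upper and lower limits of each firm's inventory level, and an inclusion between two events forces these limits to coincide. The proof needs no auxiliary processes, uniform law of large numbers, best response iteration or fixed point theorem. It also establishes the existence and uniqueness of the equilibrium, dispenses with continuity of the density, and covers full substitution, which the original theorem excludes.**

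## I. INTRODUCTION

Equilibria of newsvendor games with stockout-based substitution have been studied extensively [1], [2], [3], [4]. Zeinalzadeh, Alptekinoğlu and Arslan [5] showed that two firms can reach such an equilibrium without knowing the game: under their assumptions, it is enough that each firm repeatedly order up to a sample quantile of its own total demands. The difficulty is that these demands depend on the rival's decisions, so the sample is not iid. Related work treats sample quantiles of decision-dependent data for one decision maker [6], and other learning rules for competing firms [7], [8].

The proof in [5] encloses the inventory process between the members of an infinite family of auxiliary inventory processes. By induction, each member converges to an iterate of the best response map. The induction step combines a generalized Glivenko–Cantelli theorem [9] with a perturbation estimate. Convergence of the iterates to a unique equilibrium is a further input, which rests on a contraction property and on [3]. This is the only earlier proof known to us; we have not seen the thesis [10] on the same subject.

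The proof below works with the upper and lower limits of the actual inventory levels. Call a firm's probability of meeting its total demand its *service level*. We compare two situations:

- the firm stocks its upper limit, and its rival stocks its lower limit;
- the firm stocks its lower limit, and its rival stocks its upper limit.

A counting argument shows that the service level is at most the critical fractile in the first situation, and at least the critical fractile in the second. But a firm's own stock affects its service level more than the rival's stock does. If the levels oscillated, the firm with the wider oscillation would therefore have a strictly higher service level in the first situation. This contradiction proves convergence.

The ingredients have precedents. From [5] we keep two observations: total demand decreases with the rival's stock, and excess stock is eventually sold. The counting argument adapts the textbook consistency proof for sample quantiles [11]. Bounding the long-run behavior of adaptive play by monotonicity goes back to Milgrom and Roberts [12], and pairing upper bounds with lower bounds is a familiar device for difference equations [13]. The dominance of a firm's own stock is a derivative-free form of the slope condition used for uniqueness in [3]. The contribution here is to combine these ideas into a direct proof.

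The notation is as follows.

| Symbol | Meaning |
|---|---|
| $i,\ j$ | a firm and its rival, $\{i,j\}=\{1,2\}$ |
| $\mathbb{R}_+,\ \mathbb{R}_{++}$ | $[0,\infty)$, $(0,\infty)$ |
| $(a)^+$ | $\max\{a,0\}$ |
| $I\{\cdot\}$ | indicator of an event |
| $\lceil a\rceil$ | least integer not below $a$ |

## II. MODELS

The two models in this section are those of [5].

### A. The Single-Period Model

Firm $i$ has unit revenue $r_i$, unit order cost $c_i$, unit holding cost $h_i$ and discount factor $\delta_i$. It chooses an inventory level $y_i\ge0$ and then receives a random first-choice demand $d_i$. A fraction $\alpha_j$ of the rival's unmet demand also comes to firm $i$, whose total demand is thus

$$\bar d_i(y_j):=d_i+\alpha_j(d_j-y_j)^+ . \tag{1}$$

Let $\tilde\Gamma^{\mathbf 0}$ be the game with strategy sets $\mathbb{R}_+$ and payoffs

$$\tilde g_i(y_i,y_j):=(r_i-c_i)y_i-(r_i+h_i-\delta_ic_i)\,E\big[(y_i-\bar d_i(y_j))^+\big]. \tag{2}$$

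This is the expected one-period profit when each leftover unit is credited with the value $\delta_ic_i$. An *equilibrium* is a point $y\in\mathbb{R}_+^2$ such that $y_i$ maximizes $\tilde g_i(\cdot,y_j)$ over $\mathbb{R}_+$ for both $i$.

### B. The Infinite-Horizon Model

In period $t=1,2,\dots$, firm $i$ starts with stock $x_{i,t}$ and raises it to a level $y_{i,t}\ge x_{i,t}$. The first-choice demands $(d_{1,t},d_{2,t})$ then arrive. With $\bar d_{i,t}(b):=d_{i,t}+\alpha_j(d_{j,t}-b)^+$, firm $i$ observes the total demand $\bar d_{i,t}(y_{j,t})$ and carries forward

$$x_{i,t+1}=\big(y_{i,t}-\bar d_{i,t}(y_{j,t})\big)^+ . \tag{3}$$

*Assumption 1:* For both $i$,

1) $x_{i,1}\ge0$, $\ r_i>c_i\ge0$, $\ h_i\ge0$, $\ c_i+h_i>0$, $\ \delta_i\in(0,1)$ and $\alpha_i\in[0,1]$;
2) $d=(d_1,d_2)$ takes values in $\mathbb{R}_+^2$ and has a density that is positive on $\mathbb{R}_{++}^2$;
3) the vectors $(d_{1,t},d_{2,t})$, $t\ge1$, are independent copies of $d$.

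These are the hypotheses of [5] without the requirements that $\alpha_i<1$ and that the density be continuous. The two demands within a period may be dependent, and no moment condition is imposed. By part 1, the critical fractile

$$\tilde\gamma_i:=\frac{r_i-c_i}{r_i+h_i-\delta_ic_i} \tag{4}$$

lies in $(0,1)$.¹

¹ Section IV of [5] prints the denominator as $r_i+h_i+c_i$. This is a misprint: the proof in [5] uses $\tilde\gamma_i$ as the critical fractile of the payoff (2), and that fractile is (4). Our argument applies to any fractiles in $(0,1)$ and gives convergence to the unique solution of the corresponding equations (5).

## III. EQUILIBRIUM CONDITIONS IN INVENTORY COMPETITION

For $(a,b)\in\mathbb{R}^2$, define

$$G_i(a,b):=P\big[\bar d_i(b)\le a\big].$$

For $a,b\ge0$, this is firm $i$'s service level when it stocks $a$ and its rival stocks $b$. The next proposition contains all that we need about the game. Its second part is the usual newsvendor condition; compare [1], [3]. The proof is in Appendix A.

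*Proposition 1:* Under Assumption 1, the following hold.

1) $G_i$ is continuous on $\mathbb{R}^2$.

2) A point $y\in\mathbb{R}_+^2$ is an equilibrium of $\tilde\Gamma^{\mathbf 0}$ if and only if

$$G_i(y_i,y_j)=\tilde\gamma_i\quad\text{for both } i. \tag{5}$$

3) If $a,a',b,b'\in\mathbb{R}_+$ satisfy $a'>a$ and $|b'-b|\le a'-a$, then

$$G_i(a',b')>G_i(a,b). \tag{6}$$

## IV. LEARNING FROM TOTAL DEMAND OBSERVATIONS

Let $q_{i,t}$ be the $\lceil\tilde\gamma_it\rceil$-th smallest of the observations $\bar d_{i,1}(y_{j,1}),\dots,\bar d_{i,t}(y_{j,t})$. Equivalently, for every $a\in\mathbb{R}$,

$$q_{i,t}\le a\iff F_{i,t}(a):=\frac1t\sum_{k=1}^tI\{\bar d_{i,k}(y_{j,k})\le a\}\ \ge\ \tilde\gamma_i. \tag{7}$$

The learning rule of [5] starts from any $y_{i,1}\ge x_{i,1}$ and sets

$$y_{i,t+1}=\max\{x_{i,t+1},\,q_{i,t}\}. \tag{8}$$

The following result contains Theorem 1 of [5]. It is proved in Appendix B.

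*Theorem 1:* Under Assumption 1, the game $\tilde\Gamma^{\mathbf 0}$ has exactly one equilibrium $\tilde y$. If both firms follow (8), then $(y_{1,t},y_{2,t})\to\tilde y$ with probability one.

The limit also has a meaning in the dynamic game. Under the hypotheses of [5], if neither initial stock exceeds the corresponding $\tilde y_i$, then ordering up to $\tilde y$ in every period is an equilibrium of the discounted infinite-horizon game; see [4] and [5, Proposition 2]. The proof does not use this fact.

### A. An Example with Full Substitution

Let $d_1$ and $d_2$ be independent exponential variables of mean one, and take

$$r_i=4,\quad c_i=2,\quad h_i=1,\quad \delta_i=0.9,\quad \alpha_i=1,$$

so that $\tilde\gamma_i=5/8$. For $b\ge0$, the overflow $(d_j-b)^+$ is zero with probability $1-e^{-b}$ and is otherwise exponential with mean one. Hence

$$G_i(a,b)=1-e^{-a}(1+ae^{-b}),\qquad a,b\ge0.$$

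The best response $a$ to $b$ solves $G_i(a,b)=5/8$. Its slope is $-ae^{-b}/(1-e^{-b}+ae^{-b})$, which equals $-1$ at $b=0$. The best response map is therefore not a contraction on $\mathbb{R}_+^2$. Theorem 1 still applies, and both inventory levels converge almost surely to the positive root of $e^{-y}+ye^{-2y}=3/8$, which is about $1.285$.

## V. CONCLUSIONS

Under Assumption 1, sample-quantile learning by two firms converges because a firm's service level responds more to its own stock than to its rival's. The same inequality makes the equilibrium unique, and the limit of the learning process supplies its existence. The argument gives no rate of convergence, and it does not address firms that observe only their sales.

## APPENDIX A: THE SERVICE LEVEL FUNCTION

We prove the three parts of Proposition 1.

1) Fix $(a,b)$. The event $\{\bar d_i(b)=a\}$ confines $d$ to the graph $d_i=a-\alpha_j(d_j-b)^+$, so it has probability zero. Outside this event, the indicator $I\{\bar d_i(b)\le a\}$ is unchanged by sufficiently small changes of $(a,b)$. Bounded convergence gives continuity.

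2) Since $E[(y_i-\bar d_i(y_j))^+]=\int_0^{y_i}G_i(s,y_j)\,ds$, we have

$$\tilde g_i(y_i,y_j)=(r_i+h_i-\delta_ic_i)\int_0^{y_i}\big(\tilde\gamma_i-G_i(s,y_j)\big)\,ds .$$

The factor in front is positive. The integrand is continuous and nonincreasing, and it is positive at $s=0$ because $G_i(0,y_j)=0$. So the maximizers of $\tilde g_i(\cdot,y_j)$ are exactly the zeros of the integrand.

3) By (1), $\bar d_i(b')\le\bar d_i(b)+|b'-b|\le\bar d_i(b)+a'-a$. Therefore

$$\{\bar d_i(b)\le a\}\subseteq\{\bar d_i(b')\le a'\}.$$

Both total demands lie between $d_i$ and $d_i+d_j$. Hence the second event occurs, and the first does not, whenever $d$ is in the triangle

$$\{d_i>a,\ \ d_j>0,\ \ d_i+d_j<a'\}.$$

This is a nonempty open subset of $\mathbb{R}_{++}^2$, so it has positive probability. □

## APPENDIX B: PROOF OF THEOREM 1

Apply the strong law of large numbers to the countably many events $\{\bar d_i(b)\le a\}$ with $a,b$ rational, and to the events $\{d_i>1\}$, which have positive probability. With probability one, for both $i$ and all rational $a,b$,

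$$\frac1t\sum_{k=1}^tI\{\bar d_{i,k}(b)\le a\}\to G_i(a,b)\qquad\text{and}\qquad\sum_{k\ge1}d_{i,k}=\infty. \tag{9}$$

Fix a demand sequence satisfying (9), and put

$$L_i:=\liminf_t y_{i,t},\qquad U_i:=\limsup_t y_{i,t}.$$

We deduce the theorem from the following claim, and then prove the claim.

*Claim 1:* The limits $U_1,U_2$ are finite and, for both $i$,

$$G_i(U_i,L_j)\le\tilde\gamma_i\le G_i(L_i,U_j). \tag{10}$$

Choose $i$ with $U_i-L_i\ge U_j-L_j$. If $U_i>L_i$, then (6) gives $G_i(U_i,L_j)>G_i(L_i,U_j)$, contrary to (10). Hence both inventory levels converge. Now (10) reduces to (5), so their limit is an equilibrium.

Suppose that $y$ and $z$ are distinct equilibria. Choose $i$ to maximize $|y_i-z_i|$, and name the points so that $y_i>z_i$. Then (6) gives $G_i(y_i,y_j)>G_i(z_i,z_j)$, contrary to (5). Thus there is exactly one equilibrium, and it is the limit along every demand sequence satisfying (9).

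*Proof of Claim 1:* We show that, for rational $a$ and $b$,

$$b>U_j\ \text{ and }\ G_i(a,b)<\tilde\gamma_i\quad\Longrightarrow\quad L_i\ge a, \tag{11}$$

$$b<L_j\ \text{ and }\ G_i(a,b)>\tilde\gamma_i\quad\Longrightarrow\quad U_i\le a. \tag{12}$$

In (11), for all but finitely many $k$ we have $y_{j,k}<b$, and hence $\bar d_{i,k}(y_{j,k})\ge\bar d_{i,k}(b)$. By (9), $\limsup_tF_{i,t}(a)\le G_i(a,b)<\tilde\gamma_i$. By (7) and (8), $y_{i,t+1}\ge q_{i,t}>a$ for all large $t$. This proves (11).

In (12), the reverse comparison gives $\liminf_tF_{i,t}(a)\ge G_i(a,b)>\tilde\gamma_i$. So $0\le q_{i,t}\le a$ for all $t$ from some $T$ on. For these $t$, (3) and (8) give $y_{i,t+1}\le\max\{a,\ y_{i,t}-d_{i,t}\}$, and hence

$$y_{i,t+1}\le\max\Big\{a,\ y_{i,T}-\sum_{k=T}^td_{i,k}\Big\}.$$

By (9), the right side equals $a$ for all large $t$. This proves (12).

Since $G_i(a,-1)\to1$ as $a\to\infty$, taking $b=-1$ and $a$ large in (12) shows that $U_i<\infty$ for both $i$. Finally, (12) says that $G_i(a,b)\le\tilde\gamma_i$ for all rational $a<U_i$ and $b<L_j$, while (11) says that $G_i(a,b)\ge\tilde\gamma_i$ for all rational $a>L_i$ and $b>U_j$. Continuity of $G_i$ gives (10). □
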